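# Characterizing the Objectives of Discounted Distributional Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stock-augmented distributional value iteration is known to optimize a functional of the discounted return distribution when the functional is Lipschitz, indifferent to mixtures and indifferent to the discount. We determine exactly when the method works. For rewards with bounded $p$-th moment, $1\le p<\infty$, its values converge to the optimum in every Markov decision process if and only if the functional is continuous and has both indifference properties. Such functionals are increasing transformations of homogeneous expected utilities. For bounded rewards, the solvable functionals that are indifferent to mixtures form six families, only one of which is expected utility. In all these cases we prove that an optimal return distribution exists, and we bound the errors of value and policy iteration. For expected utilities, uniform bounds hold exactly when the utility is Hölder continuous, which disproves the conjecture that they require Lipschitz continuity.

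**Keywords:** distributional reinforcement learning, dynamic programming, stock augmentation, expected utility

## 1. Introduction

Reinforcement learning usually ranks policies by their mean return. Risk-sensitive control, regulation toward a set point and constraint satisfaction call for other functionals $K$ of the return distribution. An optimal policy may then need to remember past rewards. Bäuerle and Ott (2011) supplied this memory, for conditional value-at-risk, by adding a rescaled running total of rewards to the state.

Ávila Pires et al. (2025) named this total the *stock* and combined it with distributional dynamic programming (DP). In the infinite-horizon discounted case, their main theorem (Theorem 6) shows that distributional value iteration optimizes every Lipschitz $K$ that is indifferent to mixtures and to the discount. They left four questions open:

- Which condition on $K$ is actually needed?
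- Does an optimal return distribution exist?
- Do uniform bounds require Lipschitz continuity, as they conjectured?
- Can any objective other than an expected utility be optimized?

We answer all four for value iteration.

### 1.1 Paper Summary and Contributions

1. We give necessary and sufficient conditions for value iteration to succeed (Theorem 4). Under a finite moment condition on rewards, including the setting of Ávila Pires et al., nothing is assumed about $K$ in advance.
2. We list the solvable objectives. Under a finite moment condition they all rank distributions as an expected utility does. Bounded rewards admit five further families.
3. We prove that optimal stationary policies exist, and we bound the errors of value and policy iteration without Lipschitz continuity (Theorems 5 and 7).
4. We find the exact order of the worst-case error for expected utilities (Theorem 6).

### 1.2 Paper Outline

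Sections 2 and 3 set up the problem. Section 4 states the results, proves the central construction and discusses earlier work. Section 5 gives applications and Section 6 concludes. The appendices contain the remaining proofs.

## 2. Preliminaries

Fix a discount $\gamma\in(0,1)$ and an order $p\in[1,\infty]$. Rewards lie in $\mathcal C=\mathbb R^m$, with the $\ell_1$ norm $|\cdot|$. We write $\|X\|_p$ for the $L^p$ norm of $|X|$, and $y_+=\max\{y,0\}$, $y_-=\min\{y,0\}$.

Let $\mathcal D_p$ be the set of laws of $\mathcal C$-valued $X$ with $\|X\|_p<\infty$. It carries the $p$-Wasserstein distance $\mathrm w$, in which finitely supported laws are dense. Put $\mathrm w(\nu)=\mathrm w(\nu,\delta_0)$. If $X\sim\nu$, then $\Gamma\nu$ is the law of $\gamma X$, and $K(X)$ means $K\nu$.

A Markov decision process (MDP) has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, and a Borel kernel for the next reward and state. Every MDP below satisfies the following.

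**Assumption 1 (Rewards of order $p$).** There is $\rho<\infty$ such that, from every state and action, the next reward has $\|R\|_p\le\rho$.

The setting of Ávila Pires et al. is $p=1$, while $p=\infty$ means bounded rewards.

The stock evolves by $C_{t+1}=(C_t+R_{t+1})/\gamma$. Policies are Borel and may randomize. A policy is *stationary* if it depends only on $(S_t,C_t)$, and $\Pi_{\mathrm H}$ is the set of all history-based policies.

A *return distribution function* is a Borel kernel $\eta:\mathcal S\times\mathcal C\to\mathcal D_p$ with $\overline{\mathrm w}(\eta):=\sup_{s,c}\mathrm w(\eta(s,c))<\infty$. Likewise, $\overline{\mathrm w}(\eta,\eta')=\sup_{s,c}\mathrm w(\eta(s,c),\eta'(s,c))$. We write $\eta^\pi(s,c)$ for the law of $\sum_{t\ge0}\gamma^tR_{t+1}$ under $\pi$ from $(s,c)$.

For stationary $\pi$, $(T_\pi\eta)(s,c)$ is the law of $R_1+\gamma G$, where $G$ is drawn from $\eta(S_1,C_1)$. The operator $T_\pi$ is a $\gamma$-contraction in $\overline{\mathrm w}$ with fixed point $\eta^\pi$ (Bellemare et al., 2023, Proposition 4.15; the same coupling applies to vector rewards). The convention that $T_\pi\eta=\delta_0$ at terminal states is a special case: send these states to a new absorbing state at which $\eta=\delta_0$.

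## 3. Stock-Augmented Return Distribution Optimization

### 3.1 Problem Formulation

Given $K:\mathcal D_p\to\mathbb R$, define
$$(F\eta)(s,c)=K(c+G)\quad(G\sim\eta(s,c)),\qquad F^*=\sup_{\pi\in\Pi_{\mathrm H}}F\eta^\pi .$$
Suprema, inequalities and limits of such functions are pointwise. A policy $\pi$ is *optimal* if $F\eta^\pi=F^*$.

A stationary $\bar\pi$ is *greedy* for $\eta$ if $FT_{\bar\pi}\eta\ge FT_\pi\eta$ for all stationary $\pi$. A *run* of value iteration starts from any return distribution function $\eta_0$ and sets $\eta_{n+1}=T_{\bar\pi_n}\eta_n$, with $\bar\pi_n$ greedy for $\eta_n$.

**Definition 2 (Solving an objective).** Value iteration *solves $K$ in values* if, in every MDP, every $\eta$ has a greedy policy and every run satisfies $F\eta_n\to F^*$. It *solves $K$ in policies* if the same holds with $F\eta^{\bar\pi_n}\to F^*$.

### 3.2 Example: Canonical Objectives

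For $-\infty\le a\le b\le\infty$, let $\operatorname{clip}(y)=\operatorname{med}(a,y,b)$, where med is the median of three numbers. For a bounded real random variable $Y$, define
$$M_{a,b}(Y)=\operatorname{med}\big(\operatorname{ess\,inf}Y,\ \mathbb E\operatorname{clip}(Y),\ \operatorname{ess\,sup}Y\big).$$
This is $\operatorname{ess\,inf}Y$ if $Y\ge b$ almost surely, $\operatorname{ess\,sup}Y$ if $Y\le a$ almost surely, and $\mathbb E\operatorname{clip}(Y)$ otherwise. Six choices will matter.

| $(a,b)$ | $M_{a,b}(Y)$ |
|---|---|
| $(-\infty,\infty)$ | $\mathbb EY$ |
| $(-\infty,-\infty)$ | $\operatorname{ess\,inf}Y$ |
| $(\infty,\infty)$ | $\operatorname{ess\,sup}Y$ |
| $(-\infty,0)$ | $\mathbb E(Y_-)+(\operatorname{ess\,inf}Y)_+$ |
| $(0,\infty)$ | $\mathbb E(Y_+)+(\operatorname{ess\,sup}Y)_-$ |
| $(0,0)$ | $(\operatorname{ess\,inf}Y)_++(\operatorname{ess\,sup}Y)_-$ |

**Definition 3 (Canonical objectives).** Let $f:\mathcal C\to\mathbb R$ be continuous with $f(0)=0$, and let $I=f(\mathcal C)$. The following functionals are *canonical*.

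- For $p<\infty$: $K_0(X)=\mathbb Ef(X)$, where $f(\gamma x)=\alpha f(x)$ for some $\alpha\in[\gamma^p,1)$ and all $x$.
- For $p=\infty$: $K_0(X)=M_{a,b}(f(X))$, where $(a,b)$ is in the table and $f(\gamma x)=h(f(x))$ for all $x$. Here $h:I\to I$ is nondecreasing, and $h(y)=\alpha y$ on $I\cap[a,b]$ for some $\alpha\in(0,1)$.

## 4. Distributional Dynamic Programming

### 4.1 Distributional Value Iteration

The two indifference properties in our main result are recalled in Section 4.3.

**Theorem 4 (Distributional Value Iteration).** Let $K:\mathcal D_p\to\mathbb R$ be any function. If $p=\infty$, assume that $K$ is indifferent to mixtures. The following are equivalent:

1. Value iteration solves $K$ in values.
2. $K$ is continuous, indifferent to mixtures and indifferent to $\gamma$.
3. $K=\varphi\circ K_0$, with $K_0$ canonical and $\varphi:I\to\mathbb R$ strictly increasing and continuous.

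Moreover, value iteration solves $K$ in policies if and only if statement 3 holds with $\varphi$ only required to be strictly increasing and left-continuous.

Our bounds use the local modulus of continuity
$$\omega_B(r)=\sup\{|K\nu-K\nu'|:\ \mathrm w(\nu),\mathrm w(\nu')\le B,\ \mathrm w(\nu,\nu')\le r\}.$$

**Theorem 5 (Optimality and Bounds).** Let $K$ be continuous, indifferent to mixtures and indifferent to $\gamma$. Then each $\omega_B$ is finite and tends to zero at zero. Every MDP has an optimal deterministic stationary policy $\pi^*$, and every policy greedy for $\eta^*=\eta^{\pi^*}$ is optimal.

For a run, put $d=\overline{\mathrm w}(\eta_0,\eta^*)$ and $D=\max\{\overline{\mathrm w}(\eta_0),\rho/(1-\gamma)\}$. At each $(s,c)$, with $\omega=\omega_{|c|+D}$,
$$|F^*-F\eta_n|\le\omega(\gamma^nd),\tag{1}$$
$$F^*-F\eta^{\bar\pi_n}\le\inf_{N\ge1}\Big\{2\sum_{k=1}^N\omega(\gamma^{n+k}d)+\omega(2D\gamma^N)\Big\}.\tag{2}$$
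Both bounds tend to zero as $n\to\infty$.

*Comparison to the Lipschitz case.* For $L$-Lipschitz $K$, the bounds give $L\gamma^nd$ and $2L\gamma^{n+1}d/(1-\gamma)$. These have the form of the classic bounds (Singh and Yee, 1994). They depend on $\eta^*$, whereas the bounds of Ávila Pires et al. contain suprema over policies.

*Other iterates.* Those authors allow any $\eta_{n+1}$ with $F\eta_{n+1}=FT_{\bar\pi_n}\eta_n$. By monotonicity (Appendix B), such a sequence has the same values and greedy policies as a run, so Theorem 5 covers it.

For expected utilities we can say exactly when the error is small uniformly in the stock.

**Theorem 6 (Uniform Bounds).** Let $K(X)=\mathbb Ef(X)$ be canonical and nonconstant, with $f(\gamma x)=\alpha f(x)$ and $\alpha=\gamma^\beta$. Put $\Omega=\sup_{|x-y|\le1}|f(x)-f(y)|\in(0,\infty]$.

1. If $\Omega<\infty$, then $\beta\le1$ and $f$ is $\beta$-Hölder with constant $H=\Omega/\alpha$. In every MDP and at every $(s,c)$,
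$$|F^*-F\eta_n|\le Hd^\beta\alpha^n,\qquad F^*-F\eta^{\bar\pi_n}\le\frac{2Hd^\beta\alpha^{n+1}}{1-\alpha}.$$
2. There is an MDP with zero rewards and a run with $d=1$ such that $\sup_{s,c}(F^*-F\eta_n)=\Omega\alpha^n$ for all $n$.

Thus the worst-case value error is either infinite at every iteration or of exact order $\alpha^n$. It is $O(\gamma^n)$ precisely when $f$ is Lipschitz.

### 4.2 Distributional Policy Iteration

**Theorem 7 (Distributional Policy Iteration).** Let $K$ be as in Theorem 5. Let $\pi_0$ be stationary, and let $\pi_{n+1}$ be greedy for $\eta^{\pi_n}$. Then $F\eta^{\pi_n}$ is nondecreasing in $n$, and
$$F^*-F\eta^{\pi_n}\le\omega(\gamma^nd),$$
where $\omega$ and $d$ are defined with $\eta_0=\eta^{\pi_0}$.

### 4.3 Conditions Overview

**Definition 8 (Ávila Pires et al., 2025).** $K$ is *indifferent to $\gamma$* if $K\nu\ge K\nu'$ implies $K\Gamma\nu\ge K\Gamma\nu'$. It is *indifferent to mixtures* if, for all bounded Borel families $(\nu_z),(\nu'_z)$ in $\mathcal D_p$ with $K\nu_z\ge K\nu'_z$ for every $z$, and all probability measures $\lambda$,
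$$K\textstyle\int\nu_z\,\lambda(dz)\ge K\int\nu'_z\,\lambda(dz).$$

A special case of indifference to mixtures is
$$K\nu\ge K\nu'\ \Longrightarrow\ K(q\nu+(1-q)\mu)\ge K(q\nu'+(1-q)\mu)\quad\text{for all }\mu\text{ and }q\in[0,1].\tag{3}$$

**Proposition 9 (Representation).** If $K:\mathcal D_p\to\mathbb R$ is continuous, satisfies (3) and is indifferent to $\gamma$, then statement 3 of Theorem 4 holds.

The transformation $\varphi$ cannot be omitted, as $K(X)=\arctan\mathbb EX$ shows. It is also needed in Theorem 21 of Ávila Pires et al., which treats Lipschitz $K$.

**Remark 10 (The hypothesis for $p=\infty$).** The extra hypothesis in Theorem 4 cannot be dropped. For $m=1$, let
$$K\nu=-\int\operatorname{dist}(y,\operatorname{supp}\nu)\,e^{-|y|}\,dy.$$
This functional is continuous on $\mathcal D_\infty$ and strictly increasing in the support. The uniformly random policy $\pi$ is always greedy. It is also optimal, since its partial returns have the largest support. By induction, every run has the same supports as $T_\pi^n\eta_0$, so $K$ is solved in values. Yet (3) fails for $\nu=\mu=\delta_1$ and $\nu'=\delta_{-1}$.

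The example also shows that a necessity proof cannot take deterministic greedy actions for granted.

### 4.4 Analysis Overview

For sufficiency, Proposition 9 upgrades continuity to uniform continuity on bounded sets, and this replaces the Lipschitz assumption.

Necessity is harder. Value iteration appears to test $K$ only along special sequences, because rewards and initial iterates obey a moment bound at *every* state. The next lemma shows that it can test $K$ along a subsequence of any convergent sequence.

**Lemma 11 (Imitation).** Let $\nu^k\to\nu$ in $\mathcal D_p$. There are a countable one-action MDP, a state $o$ that is never revisited, an $\eta_0$, and indices $k_1<k_2<\cdots$ such that the return from $o$ has law $\nu$, while $\eta_n(o,\cdot)=\nu^{k_n}$ for all $n\ge1$.

*Proof.* We use two ways of splitting a law.

(a) *For $\varepsilon>0$, each $\mu\in\mathcal D_p$ is a finite mixture $\sum_iq_i\mu_i$ with $q_i>0$ and $\mathrm w(\mu_i,\delta_{x_i})\le\varepsilon$ for some points $x_i$.*

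Take $X\sim\mu$ and a ball $E$ centered at zero with $\mu(E)>0$ and $\|2X\mathbb 1\{X\notin E\}\|_p\le\varepsilon/2$. Partition $E$ into finitely many Borel cells $E_i$ of diameter at most $\varepsilon/2$, discard the null cells, and pick $x_i\in E_i$. Set
$$q_i=\mu(E_i)/\mu(E),\qquad \mu_i=q_i^{-1}\mu|_{E_i}+\mu|_{\mathcal C\setminus E}.$$
These are probability measures with mixture $\mu$. Since $|x-x_i|\le2|x|$ outside $E$, the distance bound follows.

(b) *If $\mu=\sum_iq_i\mu_i$ with $q_i>0$, then any $\mu'$ can be written as $\sum_iq_i\mu'_i$ with $\mathrm w(\mu_i,\mu_i')\le\mathrm w(\mu,\mu')/q_i$.*

Draw $i$, then $X\sim\mu_i$, then $X'$ given $X$ from an optimal coupling of $\mu$ and $\mu'$. Let $\mu'_i$ be the law of $X'$ given $i$.

Now let $L=1+\mathrm w(\nu)$. Build a finitely branching tree whose nodes $v$ carry labels $(\nu_v,x_v)$. The root $o$ has label $(\nu,0)$. The children of a node $v$ at depth $t$ come from applying (a) to $\nu_v$ with $\varepsilon=L\gamma^{t+1}$. Thus $\mathrm w(\nu_v,\delta_{x_v})\le L\gamma^t$ at every depth $t$.

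The MDP moves from $v$ to a child $v'$ with the corresponding mixture weight, and pays $\gamma^{-t}(x_{v'}-x_v)$. If we draw $v'$ and then $X\sim\nu_{v'}$, we get $X\sim\nu_v$. The triangle inequality through $X$ bounds the $p$-norm of the reward by $2L$, so Assumption 1 holds.

Let $q_v$ be the probability of reaching $v$. Summing over nodes at depth $n$ gives $\nu=\sum q_v\nu_v$. The first $n$ discounted rewards add up to $x_{S_n}$, whose law is within $L\gamma^n$ of $\nu$. Hence the return has law $\nu$.

Choose increasing $k_n$ with $\mathrm w(\nu^{k_n},\nu)\le\gamma^n\min q_v$, the minimum being over depth $n$. By (b), $\nu^{k_n}=\sum q_v\nu'_v$ with $\mathrm w(\nu'_v,\nu_v)\le\gamma^n$. For $v$ at depth $n\ge1$, let $\eta_0(v,\cdot)$ be the law of $\gamma^{-n}(X'-x_v)$ with $X'\sim\nu_v'$. Let $\eta_0(o,\cdot)=\delta_0$. Then $\overline{\mathrm w}(\eta_0)\le L+1$ and $\eta_n(o,\cdot)=\sum q_v\nu'_v=\nu^{k_n}$. ∎

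### 4.5 Previous Distributional Dynamic Programming Results

The closest work is Ávila Pires et al. (2025). The algorithms, the indifference conditions, and the monotonicity and telescoping arguments are theirs. The two-step MDP in Appendix C.3 adapts their Proposition 13, with an added treatment of randomized greedy steps. Marthe et al. (2023) characterized the objectives solvable in finite horizon without stock.

More recently, Moghimi et al. (2026) extended stock augmentation to general discount functions, with exact results in finite horizon and an infinite-horizon approximation for smooth utilities. Muni et al. (2026) gave a contracting operator on bounded functions for conditional value-at-risk. These works provide methods for given classes of objectives, while Theorem 4 identifies the whole class that value iteration solves.

For expected utilities, sufficient conditions weaker than Lipschitz continuity have a long history. Kreps (1977) used upper and lower convergent utilities on countable state spaces. Bäuerle and Rieder (2014) treated continuous increasing utilities with a different augmentation. The expected-utility part of Theorem 5 is in that tradition.

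Proposition 9 is related to the mixture-space theorem of Herstein and Milnor (1953) and to the nonstrict means of Fodor and Marichal (1997). Its median case is the theorem of Fung and Fu (1975), whose short proof we include. Kupper and Schachermayer (2009) and Beiglböck et al. (2026) proved related rigidity results for time-consistent risk measures. They assume monotonicity and cash additivity, which we do not.

## 5. Applications

### 5.1 Power Utilities

Let $p=m=1$ and $f(x)=\operatorname{sign}(x)|x|^\beta$ with $0<\beta<1$. This $f$ is $\beta$-Hölder, so Theorem 6 gives uniform bounds of order $\gamma^{\beta n}$.

No Lipschitz functional has the same preferences. Suppose $\varphi(\mathbb Ef(X))$ is $L$-Lipschitz. Comparing $\frac12\delta_y+\frac12\delta_0$ with $\frac12\delta_y+\frac12\delta_\varepsilon$ gives $|\varphi(u+\varepsilon^\beta/2)-\varphi(u)|\le L\varepsilon/2$ for all $u\in\mathbb R$ and $\varepsilon>0$. This forces $\varphi$ to be constant. The conjecture on uniform bounds therefore fails even if objectives are identified up to increasing transformations.

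### 5.2 Homeostatic Regulation

Let $f(x)=-\|x\|^q$, for any $\ell_r$ norm and $1\le q<\infty$. The discounted guarantee of Ávila Pires et al. covers only $q=1$. For any $p\ge q$ this objective is canonical, and Minkowski's inequality gives $\omega_B(t)\le qB^{q-1}t$. Both algorithms therefore converge at rate $\gamma^n$ from every stock. This includes minimizing the expected squared distance to a target return.

### 5.3 Beyond Expected Utilities

With bounded scalar rewards, consider
$$K(X)=\mathbb E(X_-)+(\operatorname{ess\,inf}X)_+.$$
It minimizes the expected violation of the constraint $X\ge0$. When violation can be avoided altogether, it maximizes the guaranteed margin.

This $K$ is canonical and $1$-Lipschitz on $\mathcal D_\infty$, so both algorithms converge uniformly at rate $\gamma^n$. It is not a strictly increasing transformation of an expected utility, because $K\delta_1=K(\frac12\delta_1+\frac12\delta_2)<K\delta_2$. By Theorem 4, no solvable objective has this behavior when $p<\infty$.

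## 6. Conclusion

Continuity, together with the two indifference properties, is the exact condition for discounted distributional value iteration under a finite moment assumption. It forces uniform continuity on bounded sets. Whether one can go beyond expected utilities depends on whether rewards are bounded.

### 6.1 Open Theoretical Questions

*Which conditions are necessary for policy iteration?* We prove only sufficiency, since Lemma 11 relies on the freedom to choose $\eta_0$.

*What changes in smaller classes of problems?* Our necessity proofs use countably infinite MDPs, and finite MDPs may admit more objectives. For bounded rewards, we have not classified the solvable objectives that, as in Remark 10, are not indifferent to mixtures.

## Appendix A. Properties of Canonical Objectives

Write $M=M_{a,b}$ if $p=\infty$. If $p<\infty$, write $M=\mathbb E$ and $h(y)=\alpha y$. In both cases $h(0)=0$, and $h$ is continuous because it is monotone and maps $I$ onto $I$. Clearly $M$ is monotone and $|M(Y)-M(Y')|\le\|Y-Y'\|_\infty$.

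Applying $K_0$ to a Borel kernel gives a Borel function. Indeed, $\operatorname{ess\,inf}f(X)\ge t$ means that $\{f<t\}$ has mass zero, and similarly for the supremum.

**Lemma 12.** Let $K_0$ be canonical.

1. $M(Y)=M(M(Y\mid Z))$, where $M(Y\mid Z)$ applies $M$ to the conditional law of $Y$.
2. $K_0\Gamma\nu=h(K_0\nu)$.
3. On each bounded subset of $\mathcal D_p$, $K_0$ is uniformly continuous and takes values in a compact subinterval of $I$.

In particular, $K_0$ has both indifference properties.

*Proof.* 1. This is standard for the mean and for the essential extrema. In the other cases, $M(Y)$ is determined by three facts:

- $\operatorname{clip}M(Y)=\mathbb E\operatorname{clip}Y$.
- For $t>b$, $M(Y)\ge t$ if and only if $Y\ge t$ almost surely.
- For $t<a$, $M(Y)\le t$ if and only if $Y\le t$ almost surely.

Applying these facts conditionally shows that their right-hand sides do not change when $Y$ is replaced by $M(Y\mid Z)$.

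2. Medians and essential extrema commute with $h$. If $a\le0\le b$, then $h$ commutes with clip and is linear on $I\cap[a,b]$. Hence $\mathbb E\operatorname{clip}h(Y)=h(\mathbb E\operatorname{clip}Y)$.

3. For $p=\infty$, use the uniform continuity of $f$ on closed balls. For $p<\infty$, write $\alpha=\gamma^\beta$ with $0<\beta\le p$. For each $\varepsilon>0$ there is $A_\varepsilon$ such that
$$|f(x+y)-f(x)|\le\varepsilon|x|^\beta+A_\varepsilon|y|^\beta,\tag{4}$$
an inequality of the type used by Brezis and Lieb (1983).

To see this, note that both sides scale by $\alpha$ under $(x,y)\mapsto(\gamma x,\gamma y)$. We may therefore assume $1\le\max\{|x|,|y|\}<1/\gamma$. By uniform continuity, there is $\delta\in(0,1)$ such that the left side is at most $\varepsilon$ when $|y|\le\delta$, and in that case $|x|\ge1$. When $|y|>\delta$, the left side is bounded by a constant. This proves (4).

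Taking $x=0$ gives $|f(y)|\le A_1|y|^\beta$. Jensen's inequality now yields
$$|K_0\nu|\le A_1\mathrm w(\nu)^\beta,\qquad |K_0\nu-K_0\nu'|\le\varepsilon\,\mathrm w(\nu)^\beta+A_\varepsilon\mathrm w(\nu,\nu')^\beta.$$
Finally, $I$ is closed, since it is an interval containing zero with $\alpha I=I$. ∎

## Appendix B. Analysis of Distributional Dynamic Programming

### B.1 Proof of Theorem 5

By Proposition 9, whose proof in Appendix C does not use this appendix, $K=\varphi\circ K_0$. Lemma 12 then gives the claims about $\omega_B$. The functionals $K$ and $K_0$ have the same greedy and optimal policies. Let $F_0$ and $F_0^*$ correspond to $K_0$.

*Monotonicity.* For stationary $\pi$, define
$$(\mathcal B_\pi V)(s,c)=h\big(M(V(S_1,C_1))\big).$$
Since $c+R_1+\gamma G=\gamma(C_1+G)$, Lemma 12 gives $F_0T_\pi\eta=\mathcal B_\pi F_0\eta$. Hence $F\eta\ge F\eta'$ implies $FT_\pi\eta\ge FT_\pi\eta'$.

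Conditioning on the action gives $\mathcal B_\pi V\le\max_{i\in\mathcal A}\mathcal B_iV$, where $\mathcal B_i$ always uses action $i$. Selecting the first maximizing action therefore gives a deterministic Borel greedy policy.

Minkowski's inequality shows that $\overline{\mathrm w}(\eta^\pi)\le D$ for all policies, and that each $T_\pi$ preserves the bound $\overline{\mathrm w}\le D$. All laws compared below at $(s,c)$ are thus within $|c|+D$ of $\delta_0$.

*Convergence of values.* For $\pi\in\Pi_{\mathrm H}$ started at $(s,c)$, put $X_n^\pi=\gamma^n(C_n+G)$ with $G\sim\eta_0(S_n,C_n)$. We claim that
$$F_0\eta_n(s,c)=\max_{\pi\in\Pi_{\mathrm H}}K_0(X_n^\pi).$$
This is trivial for $n=0$. Conditioning on the first transition leaves a history-based policy started at $(S_1,C_1)$. Lemma 12 and induction then give
$$K_0(X_{n+1}^\pi)\le\max_i(\mathcal B_iF_0\eta_n)(s,c)=F_0\eta_{n+1}(s,c).$$
Using $\bar\pi_n,\dots,\bar\pi_0$ in turn attains equality, which proves the claim.

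The law of $X_n^\pi$ is within $2D\gamma^n$ of that of $c+\sum_t\gamma^tR_{t+1}$. By Lemma 12, $F_0\eta_n\to F_0^*$ uniformly over all $s$ and bounded $c$. In particular, $F_0^*$ is Borel.

*Existence.* Say that $V_n\to V$ *regularly* if $V_n=F_0\xi_n$ with $\overline{\mathrm w}(\xi_n)\le D$, and the convergence is pointwise when $p<\infty$, or uniform over all $s$ and bounded $c$ when $p=\infty$.

Each $\mathcal B_\pi$ preserves regular convergence. For $p<\infty$, use dominated convergence and $|V_n(s,c)|\le A_1(|c|+D)^\beta$. For $p=\infty$, use $|C_1|\le(|c|+\rho)/\gamma$, the Lipschitz property of $M$, and the uniform continuity of $h$ on compact intervals.

Passing to the limit in $F_0\eta_{n+1}=\max_i\mathcal B_iF_0\eta_n$ gives $F_0^*=\max_i\mathcal B_iF_0^*$. Let $\pi^*$ be any stationary policy with $\mathcal B_{\pi^*}F_0^*=F_0^*$. A deterministic one exists. For each fixed $k$,
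$$F_0T_{\pi^*}^k\eta_n=\mathcal B_{\pi^*}^kF_0\eta_n\to F_0^*,\qquad \overline{\mathrm w}(T^k_{\pi^*}\eta_n,\eta^{\pi^*})\le2D\gamma^k.$$
Letting $n\to\infty$ and then $k\to\infty$ shows that $\pi^*$ is optimal. Every policy greedy for $\eta^*$ satisfies the equation that defined $\pi^*$, so it is optimal too.

*Bounds.* Monotonicity gives $F\eta_n\ge FT_{\pi^*}^n\eta_0$ and $FT_{\bar\pi_{n-1}}\cdots T_{\bar\pi_0}\eta^*\le F\eta^*$. For stationary $\pi$ and $k\ge0$, monotonicity and contraction then give
$$FT_\pi^k\eta_n\ge FT_\pi^kT_{\pi^*}^n\eta_0\ge FT_\pi^k\eta^*-\omega(\gamma^{n+k}d),$$
$$FT_\pi^k\eta_n\le FT_\pi^kT_{\bar\pi_{n-1}}\cdots T_{\bar\pi_0}\eta^*+\omega(\gamma^{n+k}d)\le FT_\pi^k\eta^*+\omega(\gamma^{n+k}d).$$
The case $k=0$ is (1).

For $\pi=\bar\pi_n$ and $k\ge1$, we have $T_\pi^{k-1}\eta_{n+1}=T_\pi^k\eta_n$. Apply the lower bound to the left side and the upper bound to the right side to get
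$$FT_\pi^{k-1}\eta^*-FT_\pi^k\eta^*\le2\omega(\gamma^{n+k}d).$$
Summing over $k\le N$ and using $\overline{\mathrm w}(T_\pi^N\eta^*,\eta^\pi)\le2D\gamma^N$ proves (2). Its right side tends to zero, as we see by letting $n\to\infty$ and then $N\to\infty$. ∎

### B.2 Proof of Theorem 6

By homogeneity, $\sup_{|x-y|\le\gamma^j}|f(x)-f(y)|=\Omega\alpha^j$ for every integer $j$. Suppose $\Omega<\infty$. Choosing $j$ with $\gamma^{j+1}<|x-y|\le\gamma^j$ gives $|f(x)-f(y)|\le H|x-y|^\beta$. Since $f$ is nonconstant, $\beta\le1$. Jensen's inequality gives $\omega_B(r)\le Hr^\beta$ for all $B$. Part 1 follows from (1), and from (2) with $N\to\infty$.

For part 2, take states $(y,t)$ with $|y|\le1$ and $t=0,1,\dots$. The only action moves from $(y,t)$ to $(y,t+1)$ with zero reward. Let $\eta_0((y,t),\cdot)=\delta_y$. Then $d=1$ and $F^*-F\eta_n=f(c)-f(c+\gamma^ny)$, whose supremum is $\Omega\alpha^n$. ∎

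### B.3 Proof of Theorem 7

Greediness gives $FT_{\pi_{n+1}}\eta^{\pi_n}\ge F\eta^{\pi_n}$. By monotonicity, $FT_{\pi_{n+1}}^k\eta^{\pi_n}$ is nondecreasing in $k$. By continuity, its limit is $F\eta^{\pi_{n+1}}$. Hence
$$F\eta^{\pi_{n+1}}\ge\sup_\pi FT_\pi\eta^{\pi_n}\ge F\eta^{\pi_n}.$$
By induction, $F\eta^{\pi_n}\ge F\eta_n$ for a run started at $\eta^{\pi_0}$. Now apply (1). ∎

## Appendix C. Analysis of the Conditions

We repeatedly use the fact that a monotone function on an interval is continuous if its range is an interval.

### C.1 Representation without the Discount

**Lemma 13.** Let $K:\mathcal D_\infty\to\mathbb R$ be continuous and satisfy (3). Then $K(X)=\varphi(M_{a,b}(f(X)))$ for some $-\infty\le a\le b\le\infty$, some continuous $f$, and some continuous strictly increasing $\varphi$ on $f(\mathcal C)$.

*Proof.* **Step 1: Mixing values.** Put $\kappa(x)=K\delta_x$, and let $Z$ be the interval $\kappa(\mathcal C)$. By (3), the value of a finite mixture depends only on the weights and on the values of the components. It is monotone in those values and lies between their extremes. Approximating $\nu$ by finite mixtures of points in its compact support shows that $K\nu\in Z$. We may assume that $Z$ is not a point.

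For $K\nu=u$ and $K\nu'=v$, define
$$\Lambda_\theta(u,v)=K((1-\theta)\nu+\theta\nu').$$
This is nondecreasing in $u$ and in $v$. It is continuous in $v$, because the continuous map $x\mapsto\Lambda_\theta(u,\kappa(x))$ has an interval as its range. The same holds for $u$.

For $u<v$, the function $g(\theta)=\Lambda_\theta(u,v)$ is nondecreasing and satisfies
$$g((1-\lambda)y+\lambda\theta)=\Lambda_\lambda(g(y),g(\theta)).\tag{5}$$
Given $z,\theta\in(0,1)$, we can write $z=(1-\lambda)y+\lambda\theta$ with $y\in[0,1]$ and small $\lambda>0$. Thus (5) transfers both continuity and local constancy from $\theta$ to $z$.

A monotone function has a continuity point, so $g$ is continuous on $(0,1)$. Also, $g$ is either strictly increasing or constant on $(0,1)$. We call the pair $(u,v)$ *strict* or *flat* accordingly.

**Step 2: Flat intervals.** Suppose that all pairs in $[u,v]$ are flat. On this interval, $y*z=\Lambda_\theta(y,z)$ does not depend on $\theta\in(0,1)$. The operation $*$ is therefore commutative, associative and idempotent. Let $e=u*v$.

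The continuous idempotent map $z\mapsto u*z$ has $[u,e]$ in its range, so it fixes $[u,e]$ pointwise. Likewise, $z\mapsto z*v$ fixes $[e,v]$. Monotonicity gives:

- If $y\le z\le e$, then $z=u*z\le y*z\le z$.
- If $e\le y\le z$, then $y\le y*z\le y*v=y$.
- If $y\le e\le z$, then $e=u*e\le y*z\le e*v=e$.

Hence $y*z=\operatorname{med}(y,e,z)$ on $[u,v]$.

If all pairs in $Z$ are flat, exhaust $Z$ by compact intervals. Let $a\in[-\infty,\infty]$ be a subsequential limit of the corresponding points $e$. Then $K(X)=M_{a,a}(\kappa(X))$ for finitely supported laws, and by continuity for all laws. This proves the lemma in that case.

**Step 3: A strict pair gives a utility on all of $\mathcal C$.** Fix a strict pair and its function $g$. Let $J$ be the open interval $g((0,1))$, and define $\chi=g^{-1}-\frac12$ on $J$. Put $e=g(\frac12)$ and choose $x_0$ with $\kappa(x_0)=e$. By (5), the laws with value in $J$ form a convex set, on which $\chi\circ K$ is affine.

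Let $O$ be the set of $x$ for which there are $t\in(0,1]$ and a law $\sigma$ such that both $\sigma$ and $\tau=(1-t)\sigma+t\delta_x$ have value in $J$. The set $O$ is open and contains $x_0$.

Write $\zeta(\theta,x)=(1-\theta)\delta_{x_0}+\theta\delta_x$. For $x\in O$, choose $\sigma'$ with $\chi(K\sigma')=-\chi(K\sigma)$. Then $\frac12\sigma+\frac12\sigma'$ has the same value as $\delta_{x_0}$. For small $\theta$, it follows that $\zeta(\theta,x)$ has the same value as
$$\tfrac{1-\theta}2\,\sigma'+\Big(\tfrac{1-\theta}2-\tfrac{\theta(1-t)}t\Big)\sigma+\tfrac\theta t\,\tau .$$
Consequently, for all small $\theta$,
$$\chi(K\zeta(\theta,x))=\theta f_0(x),\qquad f_0(x):=\frac{\chi(K\tau)-(1-t)\chi(K\sigma)}t.\tag{6}$$
By (6), $f_0(x)$ does not depend on the choice of $\sigma$ and $t$. The same choice works near $x$, so $f_0$ is continuous on $O$.

We show that $O$ is closed. Let $x_j\in O$, $j\ge1$, converge to $x$, and put $J'=\chi^{-1}([-\frac14,\frac14])$. By (6), we can choose $\frac12\ge\theta_1\ge\theta_2\ge\cdots>0$ such that $K\zeta(\theta,x_j)\in J'$ for all $\theta\le\theta_j$. Define
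$$\theta'_n=2^{n-1}\sum_{j\ge n}2^{-j}\theta_j\le\theta_n,\qquad \mu_n(y)=\sum_{j<n}2^{-j}\zeta(\theta_j,x_j)+2^{1-n}\zeta(\theta_n',y).$$
Both $\mu_n(x_n)$ and $\mu_n(x)$ converge in $\mathcal D_\infty$ to $\mu=\sum_j2^{-j}\zeta(\theta_j,x_j)$. Indeed, they arise from $\mu$ by moving the masses $2^{-j}\theta_j$ at $x_j$, $j\ge n$, to $x_n$ and to $x$ respectively.

We have $K\mu_n(x_n)\in J'$, so $K\mu\in J'$, and hence $K\mu_n(x)\in J$ for large $n$. Moreover, $\mu_n(x)=(1-t)\sigma+t\delta_x$ with $t=2^{1-n}\theta_n'>0$, where $\sigma$ is a mixture of $\delta_{x_0}$ and the $\zeta(\theta_j,x_j)$ with $j<n$. Since $K\sigma\in J'$, we get $x\in O$. As $\mathcal C$ is connected, $O=\mathcal C$.

In particular, (6) shows that
$$\Lambda_\theta(e,z)\to e\quad\text{as }\theta\downarrow0,\text{ for every }z\in Z.\tag{7}$$
Define $U(z)=\lim_{\theta\downarrow0}\chi(\Lambda_\theta(e,z))/\theta$. This function is nondecreasing, equals $\chi$ on $J$, and satisfies $f_0=U\circ\kappa$. Its range is an interval, so it is continuous.

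For finitely supported $\nu$, the law $(1-\theta)\delta_{x_0}+\theta\nu$ is a finite mixture of laws $\zeta(\theta,x)$. Affinity and (6) give
$$U(K\nu)=\textstyle\int f_0\,d\nu.\tag{8}$$

**Step 4: Where $U$ is constant.** Let $a=\inf U$ and $b=\sup U$, so that $a<b$. For $t\in(a,b)$, pick $u<v$ with $U(u)<t<U(v)$. By (8),
$$U(\Lambda_\theta(u,v))=(1-\theta)U(u)+\theta U(v).$$
Since $\Lambda_\theta(u,v)$ is continuous in $\theta\in(0,1)$, $U$ is strictly increasing near a point where it equals $t$. Thus $U$ takes each value in $(a,b)$ exactly once.

Suppose that $b$ is attained, and let $z_b=\min U^{-1}(b)$. For $u<z_b\le v$ and $\theta\in(0,1)$, (8) gives $\Lambda_\theta(u,v)<z_b$. Letting $u\uparrow z_b$ yields
$$\Lambda_\theta(z_b,v)=z_b.$$
If some pair in $U^{-1}(b)$ were strict, (7) applied to that pair with $z=z_b$ would contradict this identity. So all these pairs are flat. Step 2 on $[z_b,v]$ now shows that $\Lambda_\theta$ is the minimum on $U^{-1}(b)$.

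Symmetrically, if $a$ is attained, $\Lambda_\theta$ is the maximum on $U^{-1}(a)$. In that case let $z_a=\max U^{-1}(a)$.

Define $\hat U(z)=U(z)+(z-z_b)_++(z-z_a)_-$, omitting any term whose extreme is not attained. This function is continuous and strictly increasing. Put $f=\hat U\circ\kappa$, so that $\operatorname{clip}f=f_0$. For finitely supported $\nu$:

- If $f\ge b$ on the support, then $\hat U(K\nu)$ is the minimum of $f$ there.
- If $f\le a$ on the support, then $\hat U(K\nu)$ is the maximum of $f$ there.
- Otherwise $\int f_0\,d\nu\in(a,b)$, and $\hat U(K\nu)=\int f_0\,d\nu$ by (8).

Hence $\hat U(K(X))=M_{a,b}(f(X))$, and this extends to all laws by continuity. Take $\varphi=\hat U^{-1}$. ∎

### C.2 Proof of Proposition 9

The restriction of $K$ to $\mathcal D_\infty$ is continuous in the $\infty$-Wasserstein distance, so Lemma 13 applies. Shift $f,a,b$ so that $f(0)=0$. Put $I=f(\mathcal C)$ and $K_0(X)=M_{a,b}(f(X))$. If $f\equiv0$, then $K$ is constant by density and we are done.

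Otherwise, replace each of $a,b$ by $-\infty$ if it is at most $\inf I$, and by $\infty$ if it is at least $\sup I$. This does not change $K_0$. Any finite $a$ or $b$ is now interior to $I$.

Indifference to $\gamma$ gives a nondecreasing $h:I\to I$ with $K_0\Gamma\nu=h(K_0\nu)$. It is onto because $\Gamma$ is a bijection, so it is continuous. Its iterates satisfy $h^n(f(x))=f(\gamma^nx)\to0$. Thus zero is its only fixed point.

Suppose that $b$ is finite. Since $h$ is monotone and onto, there are $x,x'$ with $f(x)<b<f(x')$ and $h(f(x))<b<h(f(x'))$. Let $\nu_\theta=(1-\theta)\delta_x+\theta\delta_{x'}$. As $\theta\uparrow1$, both $K_0\nu_\theta$ and $K_0\Gamma\nu_\theta$ tend to $b$. So $h(b)=b$, and $b=0$. The same argument applies to $a$. Hence $(a,b)$ is in the table.

Suppose that $I\cap[a,b]$ has more than one point. Then $h$ maps this interval onto itself. On laws for which $f$ takes values in it, $K_0$ is the mean of $f$. Thus $h$ is affine there, and $h(y)=\alpha y$ because $h(0)=0$. Surjectivity gives $\alpha>0$, and $h^n\to0$ gives $\alpha<1$. If $I\cap[a,b]$ has at most one point, any $\alpha$ works. This proves the case $p=\infty$.

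For $p<\infty$, the path $\theta\mapsto(1-\theta)\delta_x+\theta\delta_{x'}$ is continuous in $\mathcal D_p$ on $[0,1]$. If $b<\infty$, we could choose $b<f(x)<f(x')$, and $K$ would jump at $\theta=1$. So $b=\infty$, and similarly $a=-\infty$.

Now take $x$ with $f(x)\ne0$. The laws $(1-\alpha^n)\delta_0+\alpha^n\delta_{\gamma^{-n}x}$ all have value $K\delta_x\ne K\delta_0$. They would converge to $\delta_0$ if $\alpha<\gamma^p$. Hence $\alpha\ge\gamma^p$. By Lemma 12 and density, $K=\varphi\circ K_0$ on all of $\mathcal D_p$. ∎

### C.3 Proof of Theorem 4

Statements 2 and 3 are equivalent by Proposition 9 and Lemma 12. They imply statement 1 by Theorem 5.

Suppose that $K=\varphi\circ K_0$ with $\varphi$ strictly increasing and left-continuous. Theorem 5 applied to $K_0$ shows that $F_0^*$ is attained and that $F_0\eta^{\bar\pi_n}\to F_0^*$ from below. Hence $K$ is solved in policies.

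For the converses, assume that $K$ is solved in values or in policies. A greedy policy stays greedy and Borel if we replace its choice at one augmented state by any maximizing mixture of actions. In all the MDPs below, $\eta_0=\delta_0$ at terminal states.

**Step 1: Testing sequences.** If $K$ is solved in values, Lemma 11 shows that every sequence $\nu^k\to\nu$ has a subsequence along which $K\nu^k\to K\nu$. Thus $K$ is continuous.

For policies we use the *test MDP* for $(\nu^k)$ and a law $\mu$. It is the MDP of Lemma 11 with a second action. At $o$, this action pays a reward with law $\mu$ and terminates. Elsewhere it copies the first action. At $(o,0)$ and iteration $n$, the two actions have lookahead laws $\nu^{k_{n+1}}$ and $\mu$. Their true return laws are $\nu$ and $\mu$.

**Step 2: Maximizers are preserved.** Let $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. We claim that $\theta\mapsto K\nu_\theta$ has a maximizer on $[0,1]$, and that each maximizer $\theta^*$ also maximizes
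$$\theta\mapsto K\Gamma(q\nu_\theta+(1-q)\mu)\qquad\text{for all }\mu\text{ and }q\in(0,1].$$

Let $s_0$ move with zero reward to $s_1$ with probability $q$, and otherwise to $s_2$. At $s_1$, two actions pay rewards with laws $\nu_0$ and $\nu_1$ and terminate. At $s_2$, both pay a reward with law $\mu$ and terminate. Start from $\eta_0=\delta_0$.

The existence of a greedy policy gives a maximizer. Given any maximizer $\theta^*$, some run always uses it at $(s_1,0)$. For $n\ge2$, both $\eta_n(s_0,0)$ and $\eta^{\bar\pi_n}(s_0,0)$ equal $\Gamma(q\nu_{\theta^*}+(1-q)\mu)$. This law must therefore be optimal, which proves the claim.

**Step 3: Randomization does not help.** We show that $g(\theta)=K\nu_\theta$ is maximized at an endpoint of $[0,1]$. For $p=\infty$ this follows from the assumed indifference to mixtures.

For $p<\infty$, let $\theta^*$ maximize $K\Gamma^{-1}\nu_\theta$. Apply Step 2 to this segment, with $\mu=\Gamma^{-1}\nu_y$ and $y\in[0,1]$. It shows that on every $[l,r]\subseteq[0,1]$, the function $g$ is maximized at $l+\theta^*(r-l)$. If $\theta^*\in\{0,1\}$, we are done.

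Otherwise, for $z\in(0,1)$ we have $g(z)\ge g(z')$ whenever
$$|z-z'|\le\min\{\theta^*,1-\theta^*\}\min\{z,1-z\}.$$
Exchanging $z$ and $z'$ shows that $g$ is locally constant on $(0,1)$. So it equals $g(\theta^*)=\max g$ throughout $(0,1)$.

If $K$ is solved in values, continuity gives $g(0)=\max g$. If $K$ is solved in policies, use the test MDP for $\nu^k=\nu_{1/(k+1)}\to\nu_0$ and $\mu=\nu_1$. The first action is greedy at every iteration, and its true value is $g(0)$. Again $g(0)=\max g$.

Steps 2 and 3 together yield
$$K\nu\ge K\nu'\ \Longrightarrow\ K\Gamma(q\nu+(1-q)\mu)\ge K\Gamma(q\nu'+(1-q)\mu).\tag{9}$$
The case $q=1$ is indifference to $\gamma$.

**Step 4: A continuous functional with the same order.** Suppose that $K$ is solved in policies, and let $\nu^k\to\nu$. If $K\nu^k\ge K\mu$ for all $k$, Step 3 makes the first action of the test MDP greedy at every iteration. Hence $K\nu=F^*(o,0)\ge K\mu$. If $K\nu^k\le K\mu$ for all $k$, the second action is always greedy, and $K\mu\ge K\nu$.

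So the sets $\{K\ge K\mu\}$ and $\{K\le K\mu\}$ are closed for every $\mu$. By the gap lemma of Debreu (1964), a real function with this property induces the same order as some continuous real function. Call that function $K_1$.

If $K$ is solved in values, take $K_1=K$. In both cases $K_1$ is continuous and satisfies (9).

**Step 5: Representation.** For $p=\infty$, Proposition 9 applies to $K_1$ directly. For $p<\infty$, we must remove $\Gamma$ from (9). Define the continuous functional
$$\tilde K\nu=\sum_{n\ge0}2^{-n}\arctan K_1\Gamma^{-n}\nu.$$
By indifference to $\gamma$, the differences $K_1\Gamma^{-n}\nu-K_1\Gamma^{-n}\nu'$, $n\in\mathbb Z$, cannot include both a positive and a negative number. Hence
$$\tilde K\nu\ge\tilde K\nu'\iff K_1\Gamma^{-n}\nu\ge K_1\Gamma^{-n}\nu'\ \text{ for all }n\ge0.$$
Thus $\tilde K$ is indifferent to $\gamma$. Applying (9) to the images of $\nu,\nu',\mu$ under each $\Gamma^{-n-1}$ shows that $\tilde K$ satisfies (3).

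By Proposition 9, $\tilde K$ has the same order as a canonical $K_0$. So $K_1=\psi\circ K_0$ for a nondecreasing $\psi$ on $I$. The range of $\psi$ is the interval $\{K_1\delta_x:x\in\mathcal C\}$, so $\psi$ is continuous.

Suppose that $\psi$ is constant on $[u,u']\subseteq I$ with $u<u'$. By (9), $\psi(\alpha(qt+(1-q)y))$ is constant in $t\in[u,u']$, for each $y\in I$ and $q\in(0,1]$. Since $\alpha I=I$, $\psi$ is locally constant on the interior of $I$, and hence constant. Then $K_1$ and $\tilde K$ are constant, so $I=\{0\}$, a contradiction. Thus $\psi$ is strictly increasing.

For every $p$, we conclude that $K=\varphi\circ K_0$ with $\varphi$ strictly increasing. If $K$ is solved in values, then $K=K_1$ and $\varphi$ is continuous, which is statement 3.

**Step 6: Left-continuity.** Suppose that $K$ is solved in policies, but $\varphi(u-)<\varphi(u)$ for some $u\in I$ with $u>\inf I$. Let $x$ be a boundary point of $\{f<u\}$, so that $f(x)=u$. For $j\ge1$, put $t_j=4^j$ and choose $x_j$ with $f(x_j)<u$ and $|x_j-x|\le\gamma^{2t_j}$.

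Consider a chain $0\to1\to2\to\cdots$ with zero rewards. At each $t_j$, the agent may instead stop and receive $\gamma^{-t_j}(x_j-x)$. Let $\eta_0(t,\cdot)=\delta_{\gamma^{-t}(x_j-x)}$ for $t_j<t\le2t_j$, and let $\eta_0=\delta_0$ elsewhere. The rewards and $\overline{\mathrm w}(\eta_0)$ are bounded by one.

At iteration $n$, both actions have the same lookahead law at every $t_j>n$. Take the run of deterministic greedy policies that stop whenever stopping is greedy. Started at $(0,x)$, each $\bar\pi_n$ stops at some $t_j$ and has value $\varphi(f(x_j))\le\varphi(u-)$. Never stopping has value $\varphi(u)$. So $F\eta^{\bar\pi_n}$ does not converge to $F^*$, a contradiction. ∎
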